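# ON DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS FOR TWO DISJOINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two disjoint closed convex sets whose distance is attained, Dykstra's algorithm with metric projections converges to a pair of nearest points. We ask when convergence persists for Bregman projections. Let $f$ be a co-finite, very strictly convex Legendre function on $\mathbb R^d$ with $d\ge4$. We show that the two sequences of the algorithm converge, for all pairs of compact convex subsets of $\operatorname{int}\operatorname{dom}f$ and all starting points, if and only if $f$ is affinely equivalent to $\|x\|^2/2$ or to $-\sqrt{1-\|x\|^2}$. For the second function and disjoint sets, we prove strong convergence in any Hilbert space, provided that a spherical distance between the sets is attained, and we identify the limit. For all remaining $f$, the Boltzmann–Shannon entropy among them, the iterates and their Cesàro means diverge on a nonempty open set of data, which contains pairs of ellipsoids and pairs of polytopes. In dimension at most three, every such $f$ gives convergence when the two compact sets have $C^2$ support functions.

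**Keywords:** Dykstra's Algorithm; Bregman Projections; Inconsistent Convex Feasibility; Legendre Functions; Quadrics

**MSC2020 Classification:** 41A65; 90C25; 65K05; 52A20

## 1. Introduction

Let $X$ be a real Hilbert space and let $A,B\subseteq X$ be nonempty, closed and convex. Projection methods are usually analyzed under the assumption that $A\cap B\neq\emptyset$. Constraints that come from measured data need not be compatible, however, and the behavior of these methods on disjoint sets has a literature of its own, surveyed in [12].

The method considered here was introduced by Dykstra [14]. Boyle and Dykstra [8] proved that it converges strongly to the projection of the starting point onto a nonempty intersection. Censor and Reich [11] replaced the metric projections by the projections of Bregman [9], and this version was developed further in [5, 10].

To state it, let $f:X\to(-\infty,+\infty]$ be a Legendre function in the sense of [3] which is co-finite, i.e. whose conjugate $f^*$ is finite everywhere. Write $U:=\operatorname{int}\operatorname{dom}f$ and
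$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
If a closed convex set $C$ meets $U$ and $y\in U$, then $D_f(\cdot,y)$ has a unique minimizer $P^f_Cy$ on $C\cap U$. Suppose that $A$ and $B$ both meet $U$. Given $x_0\in U$, put $b_0:=x_0$, $p_0:=q_0:=0$ and, for $k\geq1$,
$$
\begin{aligned}
a_k&:=P_A^f\nabla f^*(\nabla f(b_{k-1})+p_{k-1}),& p_k&:=p_{k-1}+\nabla f(b_{k-1})-\nabla f(a_k),\\
b_k&:=P_B^f\nabla f^*(\nabla f(a_k)+q_{k-1}),& q_k&:=q_{k-1}+\nabla f(a_k)-\nabla f(b_k).
\end{aligned}\tag{DB}
$$
We say that (DB) *converges* if both $(a_k)$ and $(b_k)$ converge in norm.

We call a function on $\mathbb R^d$ *admissible* if it is Legendre, co-finite and very strictly convex. The last condition means that it is $C^2$ on $U$ with positive definite Hessian. Bauschke and Lewis [5] proved that for admissible $f$ both sequences converge to $P^f_{A\cap B}x_0$ whenever $A\cap B\cap U\ne\emptyset$.

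For metric projections no common point is needed. Following work of Iusem and De Pierro [17] in Euclidean spaces, Bauschke and Borwein proved the following.

**Theorem 1.1** ([1]). *Let $f=\|\cdot\|^2/2$ and suppose that the distance between $A$ and $B$ is attained. Then $(a_k,b_k)$ converges in norm to the pair closest to $x_0$ among the pairs that realize this distance.*

Recently, Pinto and Pischke [19] gave a quantitative, infinite dimensional version of the Bauschke–Lewis theorem. They observed that, for intersecting sets and under two-sided quadratic bounds on $f$, a uniform rate of convergence for the metric algorithm automatically yields one for the Bregman algorithm. This suggests asking whether Theorem 1.1 transfers as well: *for which $f$ does (DB) converge whether or not the sets meet?*

We have not found this question in the literature. The closest result we know is due to Gietl and Reffel [15], who show that the even and odd iterates of iterative proportional fitting converge even for incompatible marginals. That procedure is (DB) for the entropy and two particular affine subspaces. The methods of [4, 13] also handle disjoint sets, but they minimize $D_f$ alternately in its first and its second argument, whereas (DB) only uses the first. The recent counterexamples in [20] concern a different scheme, Bregman Douglas–Rachford splitting.

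In this paper we answer the question for admissible functions and compact sets in dimension $d\ge4$. Up to affine equivalence, exactly one function besides $\|\cdot\|^2/2$ always gives convergence (Theorem 3.5). It is the *hemisphere function*
$$f_\circ(x):=-\sqrt{1-\|x\|^2}\ \text{ if }\|x\|\le1,\qquad f_\circ(x):=+\infty\ \text{ otherwise},$$
whose one-dimensional version is a standard example [2, 19]. For $f_\circ$ and disjoint sets we prove an analogue of Theorem 1.1 in every Hilbert space (Theorem 3.3).

For all other admissible functions in dimension $d\geq4$, there is an open set of data on which the iterates circle forever, more and more slowly (Theorem 3.4). This set contains pairs of ellipsoids. Four is the smallest dimension in which that can happen, since for $d\le3$ every admissible function gives convergence on compact convex subsets of $U$ with $C^2$ support functions (Theorem 3.7).

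## 2. Assumptions and lemmas

Throughout, $f$ is either an admissible function on $\mathbb R^d$ or the function $f_\circ$ on a Hilbert space. In both cases $\nabla f:U\to X$ is a $C^1$ diffeomorphism with inverse $\nabla f^*$. We write $N_C$ for the normal cone and $\sigma_C$ for the support function of a convex set $C$, and $\Pi_E$ for the orthogonal projection onto a closed subspace $E$.

**Proposition 2.1** (see [2, 3]). *If $C$ is closed and convex, $C\cap U\neq\emptyset$ and $y\in U$, then $P^f_Cy$ is the unique $x\in C\cap U$ with $\nabla f(y)-\nabla f(x)\in N_C(x)$.*

We call $\tilde f$ *affinely equivalent* to $f$ if
$$\tilde f(x)=\lambda f(Tx+x')+\langle x,y'\rangle+c,$$
where $\lambda>0$ and $T$ is linear and invertible. By Proposition 2.1, the map $x\mapsto Tx+x'$ carries the iterates of (DB) for $\tilde f$ to those for $f$, the image sets and the image starting point. Questions of convergence therefore depend only on the equivalence class.

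We begin with the geometry of $f=f_\circ$. Here $U$ is the open unit ball and $f^*(y)=\sqrt{1+\|y\|^2}$. For $x\in U$ put
$$\ell(x):=(1-\|x\|^2)^{-1/2},\qquad \hat x:=(x,1/\ell(x))\in X\oplus\mathbb R .$$
Then $\hat x$ is a unit vector, $(\nabla f(x),1)=\ell(x)\hat x$, and
$$D_f(x,y)=f(x)+\ell(y)-\langle x,\nabla f(y)\rangle=\tfrac12\ell(y)\|\hat x-\hat y\|^2.\tag{1}$$

Fix a unit vector $e\in X$. Every $x\in U$ has a unique *latitude* $\psi(x)\in(-\pi/2,\pi/2)$ and *longitude* $w(x)\in U\cap e^\perp$ such that
$$x=\sin\psi(x)\,e+\cos\psi(x)\,w(x).$$
Since $1-\|x\|^2=\cos^2\psi(x)\,(1-\|w(x)\|^2)$, we have
$$\ell(w(x))=\ell(x)\cos\psi(x),\qquad \nabla f(w(x))=\Pi_{e^\perp}\nabla f(x),\tag{2}$$
$$\langle\hat x,\hat y\rangle=\cos(\psi(x)-\psi(y))-\tfrac12\cos\psi(x)\cos\psi(y)\,\|\widehat{w(x)}-\widehat{w(y)}\|^2.\tag{3}$$

The proof of Theorem 1.1 relies on translating one set until it touches the other. For $f_\circ$ this role is played by the homotheties
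$$T_\phi x:=\frac{x-\sin\phi\;e}{\cos\phi},\qquad |\phi|<\pi/2,$$
and the 3-point identity is replaced by the following inequality.

**Lemma 2.2.** *Let $f=f_\circ$, $x,y\in U$ and $z\in U\cap e^\perp$. Suppose that $\phi$ lies in the closed interval between $\psi(x)$ and $\psi(y)$. Then $\Delta:=\cos(\phi-\psi(y))-\langle\hat x,\hat y\rangle\ge0$ and*
$$\langle T_\phi x-z,\nabla f(y)-\nabla f(x)\rangle\le D_f(z,w(y))-D_f(z,w(x))-\Delta .$$

*Proof.* The sign of $\Delta$ follows from (3). We have $\langle x,\nabla f(y)-\nabla f(x)\rangle=\ell(y)\langle\hat x,\hat y\rangle-\ell(x)$ and $\langle e,\nabla f(x)\rangle=\ell(x)\sin\psi(x)$. Hence
$$\langle T_\phi x,\nabla f(y)-\nabla f(x)\rangle=\ell(y)\frac{\langle\hat x,\hat y\rangle-\sin\phi\sin\psi(y)}{\cos\phi}-\ell(x)\frac{1-\sin\phi\sin\psi(x)}{\cos\phi}.$$
The first fraction equals $\cos\psi(y)-\Delta/\cos\phi$, and the second is at least $\cos\psi(x)$. As $\ell(y)/\cos\phi\geq1$, the right-hand side is at most $\ell(w(y))-\ell(w(x))-\Delta$. By (1) and (2),
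$$D_f(z,w(x))=f(z)+\ell(w(x))-\langle z,\nabla f(x)\rangle,$$
and likewise for $y$. This gives the claim. □

Next we isolate the property that distinguishes the two special functions. For admissible $f$ consider the condition

**(Q)** for all distinct $a,b\in U$, the quadratic forms $\nabla^2f(a)$ and $\nabla^2f(b)$ are proportional on the hyperplane $(\nabla f(b)-\nabla f(a))^\perp$.

The next result is a two-point relative of the Maschke–Pick–Berwald characterization of quadrics by their cubic form (see [18]). It needs no third derivatives.

**Proposition 2.3.** *If $d\ge3$ and an admissible function $f$ on $\mathbb R^d$ satisfies (Q), then $f$ is affinely equivalent to $\|\cdot\|^2/2$ or to $f_\circ$.*

*Proof.* Put $H(y):=(\nabla^2f^*(y))^{-1}$ for $y\in\mathbb R^d$. Condition (Q) says that $H(y)$ and $H(y')$ are proportional on $(y-y')^\perp$. It is invariant under affine equivalence, so we may assume that $H(0)=I$.

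For $y\neq0$, a positive multiple $Q_y$ of the form $H(y)$ then equals $\|s\|^2$ on $y^\perp$. Thus
$$Q_y(s)=\|s\|^2+\langle s,y\rangle\langle s,m(y)\rangle$$
for a unique vector $m(y)$.

Let $y,y'$ be linearly independent. The forms $Q_y$ and $Q_{y'}$ are proportional on $(y-y')^\perp$ and agree on its nonzero subspace $\{y,y'\}^\perp$. So they agree on $(y-y')^\perp$. On this hyperplane $\langle\cdot,y\rangle=\langle\cdot,y'\rangle$ is a nonzero linear form, and therefore $\langle\cdot,m(y)-m(y')\rangle$ vanishes there. Hence
$$m(y)-m(y')=c(y,y')(y-y')$$
for a scalar $c(y,y')=c(y',y)$.

Adding the three relations for a linearly independent triple gives $c(y,y')=c(y,y'')$. Since two planes do not cover $\mathbb R^d$, it follows that $c(y,\cdot)$ is constant. By symmetry, $c$ is constant. Then $m(y)-cy$ is a constant vector $2m_0$, and $H(y)$ is a positive multiple of
$$Q_y(s)=\|s\|^2+2\langle s,y\rangle\langle s,m_0\rangle+c\langle s,y\rangle^2$$
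for every $y$, including $y=0$.

For $s\ne0$ this expression is positive, while $\langle s,y\rangle$ takes every real value. So either $c=0$ and $m_0=0$, or $c>\|m_0\|^2$. In the second case
$$Q_y(s)=\big(\|s\|^2-\langle s,m_0\rangle^2/c\big)+c\,\langle s,y+m_0/c\rangle^2,$$
where the bracket is positive definite. After adding a linear function to $f$ and changing variables linearly, $H(y)$ becomes a positive multiple of $I+yy^\top$.

In both cases we obtain $\nabla^2f^*(y)=\lambda(y)\nabla^2g(y)$ with $\lambda(y)>0$, where $g(y)$ is $\|y\|^2/2$ or $\sqrt{1+\|y\|^2}$, respectively. The derivative of the $C^1$ map $\Psi:=\nabla f^*\circ(\nabla g)^{-1}$ is then a scalar matrix at every point. Locally, $\Psi_i$ depends only on $x_i$ and $\Psi_1'(x_1)=\Psi_2'(x_2)$. So $\lambda$ is constant and $f^*-\lambda g$ is affine. Taking conjugates finishes the proof. □

The last lemma is only needed in dimension at most three. Its first half is a Bendixson–Dulac criterion of the kind proved by Benaïm and Hirsch (see [6, 7]). Its second half is the familiar argument for curves of equilibria (cf. [16]). We give a direct proof of the version we use.

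**Lemma 2.4.** *Let $K\subseteq\mathbb R^2$ be compact and convex, and let $G$ be a $C^1$ vector field near $K$ with $\operatorname{div}G<0$. Suppose that $(z_k)\subseteq K$ satisfies*
$$z_{k+1}=z_k+\gamma_kG(z_k)+O(k^{-2}),$$
*where $k\gamma_k$ stays between two positive constants. Then $(z_k)$ converges.*

*Proof.* The set $\Lambda$ of cluster points is compact and connected, because the steps tend to zero. We first show that $G$ vanishes on $\Lambda$.

Otherwise, choose orthonormal coordinates such that $0\in\Lambda$ and $G(0)=(g,0)$ with $g>0$. Fix $r>0$ so small that, for large $j$, every edge $[z_j,z_{j+1}]$ meeting the square $[-r,r]^2$ advances to the right by at least $g\gamma_j/2$ and has slope in $[-1/4,1/4]$. Take a large $k$ with $\|z_k\|<r/4$. As $\sum\gamma_j=\infty$, the polygonal path from $z_k$ leaves the square through its right side, and until then its height stays in $(-3r/4,3r/4)$.

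Take an index $l$ after this exit with $\|z_l\|<r/4$, and let $\Gamma$ be the closed polygon $z_k,\dots,z_l,z_k$. Let $O\subseteq K$ be the set where the winding number of $\Gamma$ is nonzero. For almost every $s\in(r/4,r)$, the segment $\{s\}\times[-r,r]$ is crossed by $\Gamma$ only from left to right. The winding number is therefore monotone along this segment, and it jumps at some height in $(-3r/4,3r/4)$. So it is nonzero on a piece of length at least $r/4$, and $O$ has area at least $3r^2/16$.

On the other hand, the integral of $|\det(G,dz)|$ over $[z_j,z_{j+1}]$ is $O(j^{-2})$. The set $O$ is polygonal with boundary in $\Gamma$, so the divergence theorem gives
$$\operatorname{area}(O)\,\min_K|\operatorname{div}G|\le\int_\Gamma|\det(G,dz)|\leq M\big(1/k+\|z_k-z_l\|\big)$$
with $M$ independent of $k$ and $l$. The right-hand side can be made arbitrarily small, which is a contradiction.

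Now suppose that $\Lambda$ is not a single point. Each $z^*\in\Lambda$ is then a non-isolated zero of $G$, so $DG(z^*)$ has eigenvalues $0$ and $-\lambda<0$. Take affine coordinates $(s,t)$ centered at $z^*$ in which $DG(z^*)=\operatorname{diag}(0,-\lambda)$. Near $z^*$, the second component of $G$ vanishes exactly on a $C^1$ graph $t=\varphi(s)$ with $\varphi'(0)=0$. Every neighborhood of $z^*$ contains a nondegenerate subcontinuum of $\Lambda$, so $\Lambda$ contains an arc of this graph. Replacing $z^*$ by an interior point of that arc, and choosing the coordinates anew, we may assume that $G$ vanishes on the whole graph near $z^*$.

With $\rho:=t-\varphi(s)$ we then have $G=\rho\cdot((0,-\lambda)+o(1))$ as $(s,t)\to0$. Hence, for large $k$ and $z_k$ in a small ball around $z^*$,
$$|\rho(z_{k+1})|\le(1-\lambda\gamma_k/2)|\rho(z_k)|+O(k^{-2}).$$
Consequently, for a constant $M$,
$$\|z_{k+1}-z_k\|\le M\big(|\rho(z_k)|-|\rho(z_{k+1})|\big)+O(k^{-2}).$$
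Summing shows that once $z_k$ is close enough to $z^*$ and $k$ is large, the sequence stays in the ball and has finite length. It therefore converges, contrary to our assumption on $\Lambda$. □

## 3. Main results

From now on, $(a_k),(b_k),(p_k),(q_k)$ are generated by (DB), and $v:=\nabla f(x_0)$.

### 3.1. Basic identities and separation

The definition of (DB) and Proposition 2.1 give the following facts at once.

**Lemma 3.1** (cf. [5, 19]). *For all $k\ge1$ we have $p_k\in N_A(a_k)$, $q_k\in N_B(b_k)$ and*
$$v=\nabla f(a_k)+p_k+q_{k-1}=\nabla f(b_k)+p_k+q_k .$$

For compact sets $A$ and $B$ put
$$h(p):=\min_{a\in A,\,b\in B}\langle b-a,p\rangle=-\sigma_A(p)-\sigma_B(-p).$$
This function is concave and positively homogeneous, and $h(p)>0$ means that $p$ strictly separates the sets. The usual descent of the dual objective shows that $p_k$ eventually does so.

**Lemma 3.2.** *Let $f$ be admissible and let $A,B\subseteq U$ be compact and disjoint. There are $c,M>0$ such that, for all $k\geq1$,*
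$$\|p_k-p_{k-1}\|\le M,\qquad\|p_k+q_k\|\le M,\qquad h(p_k)\ge ck-M .$$

*Proof.* The first two bounds hold because $\nabla f$ is bounded on $A\cup B$. By Lemma 3.1,
$$\sigma_A(p_k)-\sigma_A(p_{k-1})\le\langle a_k,p_k-p_{k-1}\rangle=f^*(\nabla f(b_{k-1}))-f^*(\nabla f(a_k))-D_f(a_k,b_{k-1}),$$
and the analogous inequality holds for $B$. Summing them gives
$$\sigma_A(p_k)+\sigma_B(q_k)\le f^*(v)-f^*(\nabla f(b_k))-k\min_{B\times A}D_f .$$
The minimum is positive, $\sigma_B$ is Lipschitz and $p_k+q_k$ is bounded. The third bound follows. □

### 3.2. Strong convergence for the hemisphere function

For $f=f_\circ$, we call $(a,b)$ a *nearest pair* if it minimizes $\|\hat a-\hat b\|$ over $(A\cap U)\times(B\cap U)$. Such pairs exist, for example, when $A$ and $B$ are compact subsets of $U$.

**Theorem 3.3.** *Let $X$ be a real Hilbert space and $f=f_\circ$. Let $A,B$ be disjoint closed convex sets which meet $U$ and have a nearest pair. Then, for every $x_0\in U$, the sequence $(a_k,b_k)$ converges in norm to a nearest pair. Among all nearest pairs $(a,b)$, the limit is the unique minimizer of $D_f(a,x_0)$, and also of $D_f(b,x_0)$.*

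*Proof.* We first describe the nearest pairs. Let $(a^*,b^*)$ be one of them. By (1), $a^*=P^f_Ab^*$ and $b^*=P_B^fa^*$. So the unit vector $e$ in the direction of $\nabla f(b^*)-\nabla f(a^*)$ lies in $N_A(a^*)$ and in $-N_B(b^*)$.

Take latitudes and longitudes with respect to $e$, and put $\phi_1:=\psi(a^*)$ and $\phi_2:=\psi(b^*)$. Strict monotonicity of $\nabla f$ gives $\theta:=\phi_2-\phi_1\in(0,\pi)$. Moreover,
$$\psi\le\phi_1\ \text{ on }A\cap U,\qquad\psi\ge\phi_2\ \text{ on }B\cap U,\qquad w(a^*)=w(b^*),$$
where the last equality follows from (2).

By (3), a pair $(a,b)$ is thus nearest exactly when $\psi(a)=\phi_1$, $\psi(b)=\phi_2$ and $w(a)=w(b)$. In other words, the nearest pairs are the pairs $(T_{\phi_1}^{-1}z',T_{\phi_2}^{-1}z')$ with $z'\in C\cap U$, where
$$C:=T_{\phi_1}A\cap T_{\phi_2}B\subseteq e^\perp$$
is closed and convex. By (1) and (3), each $D_f(T_{\phi_j}^{-1}z',x_0)$ is a strictly increasing function of $D_f(z',w(x_0))$. Hence the pair named in the theorem corresponds to $z:=P^f_C\,w(x_0)$.

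Interlace the sequences by setting $x_{2k-1}:=a_k$, $x_{2k}:=b_k$, $u_{2k-1}:=p_k$ and $u_{2k}:=q_k$, with $u_{-1}=u_0=0$. For $n\geq1$,
$$u_n-u_{n-2}=\nabla f(x_{n-1})-\nabla f(x_n),\qquad u_n+u_{n-1}=v-\nabla f(x_n).\tag{4}$$
Extend $\phi_n$ with period two and write
$$\tilde x_n:=T_{\phi_n}x_n,\qquad w_n:=w(x_n),\qquad\psi_n:=\psi(x_n),\qquad\varepsilon_n:=|\psi_n-\phi_n| .$$
We have to show that $\tilde x_n\to z$. Note that $\|\tilde x_n-w_n\|=O(\varepsilon_n)$.

For $n\ge2$ define
$$\Phi_n:=D_f(z,w_n)+\langle\tilde x_n-z,u_n\rangle+\langle\tilde x_{n-1}-z,u_{n-1}\rangle .$$
By Lemma 3.1, all three terms are nonnegative, and $\langle\tilde x_{n-2}-\tilde x_n,u_{n-2}\rangle\ge0$ for $n\ge3$. So (4) and Lemma 2.2 give, for $n\geq 3$,
$$\Phi_n-\Phi_{n-1}\le D_f(z,w_n)-D_f(z,w_{n-1})+\langle\tilde x_n-z,u_n-u_{n-2}\rangle\le-\Delta_n,$$
where, by (3),
$$\Delta_n=2\sin\!\big(\theta+\varepsilon_{n-1}+\tfrac{\varepsilon_n}2\big)\sin\tfrac{\varepsilon_n}2+\tfrac12\cos\psi_n\cos\psi_{n-1}\|\hat w_n-\hat w_{n-1}\|^2 .$$
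Thus $(\Phi_n)$ is nonincreasing and $\sum\Delta_n<\infty$.

Since $\theta+\varepsilon_{n-1}+\varepsilon_n=|\psi_n-\psi_{n-1}|<\pi$, the first summand of $\Delta_n$ is at least $2\sin^2(\varepsilon_n/2)$. Hence $\varepsilon_n\to0$. That summand is then eventually at least $\frac12\varepsilon_n\sin\theta$, and $\inf_n\cos\psi_n>0$. We conclude that
$$\sum_n\big(\varepsilon_n+\|w_n-w_{n-1}\|^2\big)<\infty.\tag{5}$$

By (1), $(1-\|z\|)\ell(w_n)-1\le D_f(z,w_n)\le\Phi_2$ for $n\geq2$. So all $w_n$ lie in a ball of radius less than one, on which $\nabla f$ is Lipschitz. By (2), the sequence $(\nabla f(x_n))$ is bounded. Now (2), (4), (5) and the Cauchy–Schwarz inequality yield
$$\|u_n\|=O(n),\qquad\|\Pi_{e^\perp}u_n\|=O(\sqrt n).$$

We finish with a subsequence argument modeled on [1, 8]. By (5), there is a subsequence along which
$$n\big(\varepsilon_n+\varepsilon_{n-1}+\|w_n-w_{n-1}\|^2\big)\to0 .$$
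Along it,
$$\langle\tilde x_n-w_n,u_n\rangle+\langle\tilde x_{n-1}-w_{n-1},u_{n-1}\rangle+\langle w_{n-1}-w_n,\Pi_{e^\perp}u_{n-1}\rangle\to0 .$$
Using (2) and (4), we get along the same subsequence
$$
\begin{aligned}
\Phi_n&=D_f(z,w_n)+\langle w_n-z,\nabla f(w_0)-\nabla f(w_n)\rangle+o(1)\\
&=-D_f(w_n,z)+\langle w_n-z,\nabla f(w_0)-\nabla f(z)\rangle+o(1).
\end{aligned}
$$
Both $w_n-\tilde x_n$ and $w_n-\tilde x_{n-1}$ tend to zero, so every weak cluster point of $(w_n)$ lies in $C$. Also $\nabla f(w_0)-\nabla f(z)\in N_C(z)$. Hence $\liminf\Phi_n\le0$, and monotonicity gives $\Phi_n\to0$. Finally, $\|z-w_n\|^2\le2\Phi_n$ by (1). Thus $w_n\to z$ and $\tilde x_n\to z$. □

### 3.3. Divergence in the absence of (Q)

Let $\mathcal D$ be the space of triples $(A,B,x_0)$, where $A,B\subseteq U$ are nonempty compact convex sets and $x_0\in U$. We use the Hausdorff distance on the sets.

**Theorem 3.4.** *Let $d\ge4$ and let $f$ be an admissible function on $\mathbb R^d$ that violates (Q). Then there is a nonempty open subset of $\mathcal D$ on which $A\cap B=\emptyset$ and neither $(a_k)$ nor its sequence of Cesàro means converges. This subset contains triples in which $A$ and $B$ are full-dimensional ellipsoids.*

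*Proof.* We take for $A$ a thin ellipsoid and for $B$ an almost flat disc. The disc confines $q_k/k$ to a small neighborhood of a three-dimensional subspace. The ellipsoid is tilted so that $q_k/k$ rotates there.

*Step 1: linear algebra.* Let $a,b$ violate (Q). By affine equivalence we may assume that $\nabla f(b)=0$, that $\nabla^2f(b)=I$, and that $e:=-\nabla f(a)$ is a unit vector. Put $H:=\nabla^2f(a)$ and $W:=e^\perp$.

The operator $\Pi_WH|_W$ is not scalar. So there is a unit vector $s\in W$ with
$$n:=\Pi_WHs-\langle Hs,s\rangle s\ne0 .$$
As $\dim W\ge3$, we can choose a plane $E\subseteq W\cap s^\perp$ containing $n$. Put $S:=W\cap E^\perp$. Then $s\in S$ and $\Pi_EHs=n$.

As $\Sigma_0$ ranges over the symmetric positive definite operators on $E$, the vector $\Sigma_0n$ fills an open half-plane. Fix $\Sigma_0$ so that $n$ is not an eigenvector of the invertible operator $N_0:=\Pi_EH\Sigma_0$ on $E$. For $g\in E$, the operator $N:=N_0+ng^\top$ satisfies
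$$\operatorname{tr}N=\operatorname{tr}N_0+\langle g,n\rangle,\qquad\det N=\big(1+\langle g,N_0^{-1}n\rangle\big)\det N_0 .$$
The vectors $n$ and $N_0^{-1}n$ are independent. As in pole placement for linear control systems, we can therefore choose $g$ so that $\operatorname{tr}N=-4$ and $\det N=5$. There is then a real linear isomorphism $\zeta:E\to\mathbb C$ with
$$\zeta(-N\xi)=(2+i)\zeta(\xi)\qquad(\xi\in E).$$

For large $M$, the symmetric operator
$$\Sigma:=\Sigma_0\Pi_E+sg^\top+gs^\top+M\Pi_S$$
is positive definite on $W$, and $\Pi_EH\Sigma|_E=N$. For $\xi\in W$ put
$$\alpha(\xi):=(1+\langle\Sigma\xi,\xi\rangle)^{-1/2},\qquad\chi(\xi):=\alpha(\xi)\Sigma\xi .$$
The map $\chi$ is bounded and Lipschitz. Fix $\rho>0$ such that $\alpha(\xi)\ge3/4$ for all $\xi\in E$ with $|\zeta(\xi)|\le2\rho$. Fix also $\xi^*\in E$ with $|\zeta(\xi^*)|=2\rho$, and put $R:=\|H\|\,\|\Sigma\|^{1/2}+2$.

*Step 2: the data.* For small $\delta>0$ let
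$$A_\delta:=\{a+\delta^2\tau e+\delta\Sigma^{1/2}y:\ y\in W,\ \tau^2+\|y\|^2\le1\},$$
$$B_\delta:=\{b+y:\ y\in S,\ \|y\|\le R\delta\}.$$
If $\langle p,e\rangle>0$, the maximizer of $\langle\cdot,p\rangle$ on $A_\delta$ is
$$a+\delta\chi(\xi)+\delta^2\alpha(\xi)e,\qquad\text{where }\ \xi=\frac{\Pi_Wp}{\delta\langle p,e\rangle}.\tag{6}$$

Since $A_\delta$ is strictly convex, compactness provides an $\eta\in(0,\delta^3)$ with the following property. If $A$ is at Hausdorff distance less than $\eta$ from $A_\delta$ and $p\neq0$, then every maximizer of $\langle\cdot,p\rangle$ on $A$ lies within $\delta^2$ of the maximizer on $A_\delta$.

Consider all triples such that $A$ and $B$ are at Hausdorff distance less than $\eta$ from $A_\delta$ and $B_\delta$, respectively, and
$$\|\nabla f(x_0)-(\delta^{-1}e+\xi^*)\|<\delta .$$
For small $\delta$, they form a nonempty open subset of $\mathcal D$ on which $A\cap B=\emptyset$. It contains pairs of full-dimensional ellipsoids. In the rest of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in $k$ and in the triple.

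*Step 3: the component in $S$.* Expanding $\nabla f$ at $a$ and at $b$ gives
$$q_k-q_{k-1}=-e+H(a_k-a)-(b_k-b)+o(\delta).\tag{7}$$
In particular, $q_k=-ke+O(k\delta)$ and $\|q_k\|\le2k$.

The point $b_k$ maximizes $\langle\cdot,q_k\rangle$ on $B$, and $\|\Pi_{S^\perp}(b_k-b)\|\le\delta^3$. Therefore
$$\langle b_k-b,\Pi_Sq_k\rangle\ge R\delta\|\Pi_Sq_k\|-2\delta^3\|q_k\| .$$
By (7) and the choice of $R$, for small $\delta$,
$$\langle q_k-q_{k-1},\Pi_Sq_k\rangle\le-\delta\|\Pi_Sq_k\|+4k\delta^3 .$$
So $\|\Pi_Sq_k\|>4k\delta^2$ would force $\|\Pi_Sq_k\|<\|\Pi_Sq_{k-1}\|$. Induction gives
$$\|\Pi_Sq_k\|\le4k\delta^2.\tag{8}$$

*Step 4: the component in $E$.* Put
$$\xi_k:=\frac{\Pi_E(v-q_k)}{1+k\delta},\qquad\gamma_k:=\frac{\delta}{1+k\delta}.$$
Then $\xi_0=\xi^*+O(\delta)$, and (7) gives
$$\xi_k=(1-\gamma_k)\xi_{k-1}-\gamma_k\big(\delta^{-1}\Pi_EH(a_k-a)+o(1)\big).\tag{9}$$
The bracket is $O(1)$, so $\xi_k=O(1)$.

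From $p_k=v-q_{k-1}-\nabla f(a_k)$ and (8) we obtain
$$\delta\langle p_k,e\rangle=(1+k\delta)(1+O(\delta)),\qquad\Pi_Wp_k=(1+k\delta)(\xi_{k-1}+O(\delta)).$$
Since $a_k$ maximizes $\langle\cdot,p_k\rangle$ on $A$, formula (6) yields
$$a_k=a+\delta\chi(\xi_{k-1})+O(\delta^2).\tag{10}$$
Write $\zeta_k:=\zeta(\xi_k)$ and $\alpha_k:=\alpha(\xi_{k-1})$. The numbers $\alpha_k\leq1$ have a positive lower bound independent of $\delta$. Inserting (10) into (9), we find that
$$\frac{\zeta_k}{\zeta_{k-1}}=1+\gamma_k\big(2\alpha_k-1+i\alpha_k+o(1)\big)\qquad\text{whenever }|\zeta_{k-1}|\ge\rho.\tag{11}$$

*Step 5: rotation.* Fix $\delta$ sufficiently small. If $\rho\le|\zeta_{k-1}|\le2\rho$, then the quotient in (11) has real part at least $1$. If $|\zeta_{k-1}|>2\rho$, then it has modulus at least $1/2$, because $\gamma_k\le\delta$. By induction, $|\zeta_k|\ge\rho$ for all $k$.

By (11), the argument of $\zeta_k$ thus increases at each step by an amount between two positive constant multiples of $\gamma_k$. These increments tend to zero and have infinite sum. So $(\xi_k)$ has two cluster points on opposite rays, with norms bounded below independently of $\delta$. By (10), $(a_k)$ does not converge.

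Finally, let $\bar a_k:=(a_1+\dots+a_k)/k$. Summing (7) gives
$$\Pi_EH(\bar a_k-a)=-\delta\xi_k+o(\delta)+O(1/k).$$
Hence $(\bar a_k)$ does not converge either. □

### 3.4. The classification

We can now combine these results.

**Theorem 3.5.** *Let $d\ge4$ and let $f$ be an admissible function on $\mathbb R^d$. The following are equivalent:*

1. *(DB) converges for every triple in $\mathcal D$.*
2. *(DB) converges for every triple in $\mathcal D$ whose sets are full-dimensional ellipsoids.*
3. *(DB) converges for every triple in $\mathcal D$ whose sets are polytopes.*
4. *(DB) converges on a dense subset of $\mathcal D$.*
5. *$f$ is affinely equivalent to $\|\cdot\|^2/2$ or to $f_\circ$.*

*Proof.* Clearly (1) implies (2) and (3). Polytopes are dense among compact convex sets, so (3) implies (4). By Theorem 3.4, each of (2) and (4) implies (Q), which gives (5) by Proposition 2.3.

Assume (5). For $\|\cdot\|^2/2$, statement (1) follows from Theorem 1.1. For the admissible function $f_\circ$, it follows from the Bauschke–Lewis theorem if the sets meet and from Theorem 3.3 if they do not. □

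**Example 3.6.** The domain of a function equivalent to $f_\circ$ is an ellipsoid. So for $d\ge4$, the conclusion of Theorem 3.4 holds for every non-quadratic admissible function that is separable or has unbounded domain. This covers:

- the Boltzmann–Shannon entropy $\sum_i(x_i\ln x_i-x_i)$;
- the Fermi–Dirac entropy $\sum_i(x_i\ln x_i+(1-x_i)\ln(1-x_i))$;
- the separable function $-\sum_i\sqrt{1-x_i^2}$, in contrast to $f_\circ$;
- the function $\|x\|^2/2+\varepsilon\sqrt{1+\|x\|^2}$ for every $\varepsilon>0$.

The last function is strongly convex with Lipschitz gradient, so it satisfies the quadratic bounds assumed in [19] globally.

### 3.5. The special case of dimension at most three

The proof of Theorem 3.4 uses one dimension for the gap, two for the rotation and one for the disc. For ellipsoids, none of these can be saved.

**Theorem 3.7.** *Let $d\le3$ and let $f$ be any admissible function on $\mathbb R^d$. Let $A,B\subseteq U$ be nonempty compact convex sets whose support functions are $C^2$ away from the origin, for instance full-dimensional ellipsoids. Then (DB) converges for every $x_0\in U$.*

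*Proof.* By the Bauschke–Lewis theorem we may assume that $A\cap B=\emptyset$. For $p\ne0$ put
$$a(p):=\nabla\sigma_A(p),\qquad b(p):=\nabla\sigma_B(-p),\qquad V(p):=\nabla f(b(p))-\nabla f(a(p)).$$
These maps are $C^1$ and positively homogeneous of degree zero, so $DV(p)p=0$. The matrix $-DV(p)$ is a sum of two products of pairs of positive semidefinite matrices, and $\nabla h(p)=b(p)-a(p)\neq0$. Hence
$$\operatorname{tr}DV\le0,\qquad\langle\nabla h,V\rangle>0.\tag{12}$$

Fix $y\in B-A$ and put $t_k:=\langle y,p_k\rangle\ge h(p_k)$. By Lemma 3.2, for large $k$ the ratio $t_k/k$ stays between two positive constants. The points $z_k:=p_k/t_k$ then stay in a compact convex subset of
$$\Omega:=\{z:\langle y,z\rangle=1,\ h(z)>0\}.$$
Lemmas 3.1 and 3.2 give $a_k=a(z_k)$ and $b_k=b(-q_k)=b(z_k)+O(1/k)$. So it suffices to show that $(z_k)$ converges. This is trivial for $d=1$, and we assume $d\in\{2,3\}$.

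We have $p_{k+1}-p_k=\nabla f(b_k)-\nabla f(a_{k+1})=V(z_k)+O(1/k)$. Therefore
$$z_{k+1}=z_k+\frac{G_0(z_k)}{t_{k+1}}+O(k^{-2}),\qquad G_0(z):=V(z)-\langle y,V(z)\rangle z .$$
The field $G_0$ is tangent to $\Omega$. Computing within $\Omega$, and using $DV(z)z=0$ and $\langle\nabla h(z),z\rangle=h(z)$, we find
$$\operatorname{div}G_0=\operatorname{tr}DV-(d-1)\langle y,V\rangle,\qquad\langle\nabla h,G_0\rangle=\langle\nabla h,V\rangle-\langle y,V\rangle h .$$
By (12), the field $G:=h^{1-d}G_0$ thus satisfies
$$\operatorname{div}G=h^{1-d}\operatorname{tr}DV-(d-1)h^{-d}\langle\nabla h,V\rangle<0 .$$
For $d=3$, Lemma 2.4 applies with $\gamma_k=h(z_k)^{d-1}/t_{k+1}$. For $d=2$, it applies to the sequence $(z_k,0)$ and the field $(z,t)\mapsto(G(z),-t)$. □

For $d=3$, the smoothness assumption on the sets cannot be dropped.

**Example 3.8.** Write points of $\mathbb R^3$ as $(r,s,t)$ and put
$$Q_1:=\tfrac12\big(r^2+2rs+2s^2+(t-1)^2\big),\qquad Q_2:=\tfrac12\big(2r^2-2rs+s^2+(t+1)^2\big).$$
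Let $\vartheta$ be a smooth convex function on $\mathbb R$ that equals $|\cdot|$ outside $[-1/2,1/2]$. Then
$$f:=\tfrac12(Q_1+Q_2)+\vartheta\big(\tfrac12(Q_1-Q_2)\big)$$
is smooth and strongly convex, hence admissible. It equals $Q_1$ near $(0,0,-1)$ and $Q_2$ near $(0,0,1)$.

For small $\varepsilon>0$ take the segments $A:=\{(r,0,-1):|r|\le\varepsilon\}$ and $B:=\{(0,s,1):|s|\le\varepsilon\}$. By Proposition 2.1,
$$P_A^f(0,s,1)=(-s,0,-1),\qquad P_B^f(r,0,-1)=(0,r,1)\qquad(|r|,|s|\leq\varepsilon).$$
Start from $x_0=(0,\varepsilon,1)$. The vectors $p_k$ and $q_k$ stay orthogonal to the respective segments, so they do not affect the projections. Hence $a_k=((-1)^k\varepsilon,0,-1)$.

## 4. Conclusions

For intersecting sets, Dykstra's algorithm converges with every admissible Bregman function. For disjoint compact sets in dimension at least four, only two admissible functions guarantee convergence, up to affine equivalence. Their graphs are a paraboloid and a hemisphere. For the hemisphere, the Bauschke–Borwein theorem on disjoint sets carries over to Hilbert spaces, including the description of the limit. For the other functions, divergence survives small perturbations of the sets and of the starting point, and Cesàro averaging does not remove it.

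For pairs of full-dimensional ellipsoids, Theorems 3.5 and 3.7 settle the question in every dimension: convergence is guaranteed exactly when $d\le3$ or $f$ is equivalent to one of these two functions. We have not classified the functions that work for all nonsmooth sets in dimensions two and three, and we have not treated more than two sets. It would also be of interest to obtain a rate of metastability for Theorem 3.3 in the manner of [19].

## References

[1] H.H. Bauschke and J.M. Borwein. Dykstra's alternating projection algorithm for two sets. *Journal of Approximation Theory*, 79:418–443, 1994.

[2] H.H. Bauschke and J.M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis*, 4(1):27–67, 1997.

[3] H.H. Bauschke, J.M. Borwein, and P.L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. *Communications in Contemporary Mathematics*, 3(4):615–647, 2001.

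[4] H.H. Bauschke, P.L. Combettes, and D. Noll. Joint minimization with alternating Bregman proximity operators. *Pacific Journal of Optimization*, 2:401–424, 2006.

[5] H.H. Bauschke and A.S. Lewis. Dykstra's algorithm with Bregman projections: A convergence proof. *Optimization*, 48(4):409–427, 2000.

[6] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, volume 1709 of *Lecture Notes in Mathematics*, pages 1–68. Springer, 1999.

[7] M. Benaïm and M.W. Hirsch. Chain recurrence in surface flows. *Discrete and Continuous Dynamical Systems*, 1(1):1–16, 1995.

[8] J.P. Boyle and R.L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, volume 37 of *Lecture Notes in Statistics*, pages 28–47. Springer, 1986.

[9] L.M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *U.S.S.R. Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

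[10] L.M. Bregman, Y. Censor, and S. Reich. Dykstra's algorithm as the nonlinear extension of Bregman's optimization method. *Journal of Convex Analysis*, 6:319–333, 1999.

[11] Y. Censor and S. Reich. The Dykstra algorithm with Bregman projections. *Communications in Applied Analysis*, 2(3):407–419, 1998.

[12] Y. Censor and M. Zaknoon. Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. *Pure and Applied Functional Analysis*, 3:565–586, 2018.

[13] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.

[14] R.L. Dykstra. An algorithm for restricted least squares regression. *Journal of the American Statistical Association*, 78(384):837–842, 1983.

[15] C. Gietl and F. Reffel. Accumulation points of the iterative proportional fitting procedure. *Metrika*, 76:783–798, 2013.

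[16] J.K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. *Zeitschrift für angewandte Mathematik und Physik*, 43:63–124, 1992.

[17] A.N. Iusem and A.R. De Pierro. On the convergence of Han's method for convex programming with quadratic objective. *Mathematical Programming*, 52:265–284, 1991.

[18] K. Nomizu and T. Sasaki. *Affine Differential Geometry*. Cambridge University Press, 1994.

[19] P. Pinto and N. Pischke. On Dykstra's algorithm with Bregman projections. Oberwolfach Preprints 2024-04; revised version of June 24, 2025.

[20] *When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport*. Preprint, arXiv:2612.15340, 2026.
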